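# When can working models be combined? Necessary and sufficient conditions for multiply robust estimation, with application to partially nested trials

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighting in a partially nested trial uses one model for trial participation and another for membership in the nested part. We ask, in general, when one estimator can be valid whenever any one of several working models is correct. We consider independent, identically distributed observations and estimands that average a bounded function of a conditional distribution over covariates. Validity must be uniform over everything that the working models leave unspecified. Under a covering condition on the working models, a uniformly consistent estimator exists if and only if the estimand remains uniformly continuous when distributions sharing a fitted model are mixed. For semialgebraic problems with categorical non-covariate data, strict positivity, and parametric working models, the condition is decidable and we obtain the exact minimax rate. We then consider partially nested trials with a binary outcome whose two parts share an outcome regression. Either weighting model suffices alone, and either can be combined with an outcome model. Yet no estimator is uniformly consistent under the assumption that at least one of the two weighting models is correct. We also find the exact variance cost of dropping either one.

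## INTRODUCTION

We study the existence of multiply robust estimators. An investigator has several working models, each of which would suffice if it were correct, and does not know which to trust. We ask whether one estimator can be valid under all of them, and how accurate it can be.

The question is prompted by Robertson et al. [1], who introduced the partially nested trial design to describe the Necrotizing Enterocolitis Surgery Trial (NEST) [2]. NEST recorded non-randomized infants only during its first phase. The weights in [1] are a ratio of two modeled probabilities, and the authors single out this ratio as the design's modeling difficulty. Their augmented estimator is consistent if the outcome model is correct or if *both* probability models are. It is natural to hope that "both" can be replaced by "either."

Existing theory does not settle such questions. Robins and Rotnitzky [3] raised the general problem of when doubly robust estimators exist. The closest later work characterizes doubly robust estimating functions or influence functions [4–6], or constructs multiply robust estimators for particular structures [7, 8]. Those results do not rule out estimators of other forms.

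Here, we give necessary and sufficient conditions that cover all estimators of bounded covariate averages, with consistency required to be uniform.

- Theorem 1 gives the existence criterion for general data, under a covering condition.
- Theorem 2 gives a decidable criterion and the exact minimax rate for semialgebraic problems with categorical data, strict positivity, and parametric working models.
- Theorem 3 classifies the combinations of five natural working models in the partially nested design. It shows that "both" cannot be replaced by "either."
- Theorem 4 bounds the variance of uniformly valid Wald procedures for categorical data, at interior distributions. In the partially nested design the bound is attained and can exceed the semiparametric bound.

Several ingredients are borrowed. The insistence on uniformity and the use of random fine partitions come from Ritov and Bickel [9] and Robins and Ritov [10]. The latter also proposed revising efficiency bounds accordingly. Moduli of continuity and tests between convex sets come from [11–13], and were applied to unions of convex sets in [14]. Our general estimator adapts minimum distance estimation [15] and is related to multiaccuracy [16].

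## STUDY DESIGN, DATA, ESTIMANDS

**Study design and data:** As in [1], $X\in\mathbb R^d$ denotes baseline covariates, $S$ trial participation, and $A$ treatment. The nested part of the study has $P=0$ and the other part has $P=1$. Individuals with $P=1,S=0$ are not sampled. We take the outcome $Y$ to be binary.

All probabilities refer to sampled individuals, and we treat the $n$ observations as independent and identically distributed. Throughout, $X$ has a Lebesgue density that is otherwise unrestricted. Fix a treatment $a$, assigned in both parts with known probability $e\in(0,1)$. Suppressing the argument $X$, write
$$u=\Pr[P=0,S=0|X],\qquad v=\Pr[P=0,S=1|X],\qquad w=\Pr[P=1,S=1|X].$$
An analyst might model any of four *design functions*:
$$p=v+w,\qquad q=u+v,\qquad \pi=v/q,\qquad \rho=q/p .$$
These are the probabilities of participation, of being in the nested part, and of participation within that part, and the weight used in [1].

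Let $g_0$ and $g_1$ be the values of $\mathrm E[Y|X,S=1,A=a,P]$ in the two parts. Let $g=(vg_0+wg_1)/p$ be the pooled regression. We assume $u,v,w\ge c_0$ and $g_0,g_1\in[c_0,1-c_0]$ for a fixed $c_0\in(0,0.1)$.

**Estimands:** Under the identifiability conditions of [1], the counterfactual mean $\mathrm E[Y^a|P=0]$ equals
$$\psi(a)=\mathrm E[qg]/\mathrm E[q].$$
Their exchangeability condition A4 leaves $g_0$ and $g_1$ unrestricted; we call this the *pooled model*. They motivate A4 by two more basic conditions that imply $g_0=g_1$; we call this the *common-regression model*. A sample proportion estimates $\mathrm E[q]$, so the difficulty lies in the numerator.

**General formulation:** Write an observation as $(X,Z)$, with $Z$ in a standard Borel space. For a law $Q$, let $\theta_Q(x)$ be the conditional law of $Z$ given $X=x$. The design and the causal assumptions restrict this law to a set $\Theta$, which we assume is dominated by one $\sigma$-finite measure. The estimand is
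$$\mu(Q)=\mathrm E_Q[\varphi\{\theta_Q(X)\}]$$
for a measurable $\varphi:\Theta\to[0,1]$.

In the trial, $\varphi=qg$ and $Z$ has seven categories. It records $(P,S)$ and, for participants, whether $A=a$ and, if so, $Y$. Outcomes under other treatments can be ignored, because their law can be held fixed in our lower bounds.

**Working models:** A *scenario* $j\in\{1,\dots,J\}$ consists of a feature $b_j(\theta)$ of the conditional law and a class $\mathcal H_j$ of functions of $x$. For example, $b_j=(p,q)$ with two logistic regressions is the weighting scenario of [1]. Define
$$\mathcal M_{j,h}=\{Q:\ \theta_Q(X)\in\Theta\text{ and }b_j\{\theta_Q(X)\}=h(X)\text{ almost surely}\},\qquad \mathcal M=\bigcup_{j}\bigcup_{h\in\mathcal H_j}\mathcal M_{j,h}.$$
We call the sets $\{\theta\in\Theta:b_j(\theta)=\beta\}$ *slices*. The minimax risk is
$$R_n=\inf_{\widehat\mu}\sup_{Q\in\mathcal M}\mathrm E_Q|\widehat\mu-\mu(Q)|.$$
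The scenarios *can be combined* if $R_n\to0$. A single scenario with this property is *sufficient*.

Uniformity is essential to the question. In the trial, nonparametric regression is consistent at each fixed law with no working model at all, but it guarantees nothing at any given sample size [10].

## ROBUSTNESS ANALYSIS

**A general criterion:** Take finitely many laws $Q_i$ in the *same* set $\mathcal M_{j,h}$, and probabilities $\lambda_i$ summing to one. We call
$$(Q,m)=\Big(\sum_i\lambda_iQ_i,\ \sum_i\lambda_i\mu(Q_i)\Big)$$
a *mixed pair*. It describes a population with hidden strata that all obey the same fitted model. The data have law $Q$, and $m$ is the estimand computed within strata and then averaged.

Let $H$ be the Hellinger distance, $H^2(Q,Q')=1-\int\sqrt{dQ\,dQ'}$, and define
$$\Omega(\varepsilon)=\sup\{|m-m'|:\ (Q,m),(Q',m')\text{ are mixed pairs and }H(Q,Q')\le\varepsilon\}.$$
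Let $N(\varepsilon)$ be the smallest number of sets $\mathcal M_{j,h}$ such that every law in $\mathcal M$ is within Hellinger distance $\varepsilon$ of a member of one of them. This number counts fitted models, each of which may leave arbitrary functions unspecified.

**Theorem 1.** *For all $n$ and all $\varepsilon\in(0,1]$,*
$$\max\left\{\frac{\Omega(0+)}2,\ \frac14\,\Omega\Big(\frac1{3\sqrt n}\Big)\right\}\le R_n\le 2\Omega(5\varepsilon)+2\varepsilon+\frac{2N(\varepsilon)}{\varepsilon}\exp(-4n\varepsilon^2).$$
*In particular, if $N(\varepsilon)<\infty$ for every $\varepsilon>0$, the scenarios can be combined if and only if $\Omega(0+)=0$.*

When $N(\varepsilon)$ is polynomial in $1/\varepsilon$, we can take $\varepsilon$ of order $\sqrt{\log n/n}$. Proofs of all results are in the Appendix.

**Conditions for categorical data:** Suppose now that $Z$ has $r$ categories. We code it as a unit vector in $\mathbb R^r$, so that $\theta$ is a probability vector. A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities, and a function is semialgebraic if its graph is.

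*B1. Structure and positivity:* $\Theta$ is a compact, connected, semialgebraic set of strictly positive probability vectors. The functions $\varphi$ and $b_j$ are continuous and semialgebraic, and $\varphi$ is not constant.

*B2. Parametric working models:* Each $\mathcal H_j$ is a finite-dimensional family $h_j(x;\gamma)$ that is definable in the real field with exponentiation. It contains every constant function with value in $b_j(\Theta)$.

Define
$$K_j(\beta)=\operatorname{conv}\{(\theta,\varphi(\theta)):\theta\in\Theta,\ b_j(\theta)=\beta\},\qquad K=\bigcup_{j,\beta}K_j(\beta),$$
$$\omega(\varepsilon)=\max\{|t-t'|:(\theta,t),(\theta',t')\in K,\ |\theta-\theta'|\le\varepsilon\}.$$

*C. Compatibility:* $\omega(0)=0$. Equivalently, $\varphi$ extends to a single function that is affine on the convex hull of every slice.

**Reasoning about the conditions:** The definability in B2 holds for models built from finitely many arithmetic operations, comparisons, exponentials, and logarithms. Linear, logistic, and spline regressions qualify. Their parameters need not be bounded or identifiable, and different models need not be variation independent.

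Condition C does not involve the covariates or the forms of the working models. It says that two populations with hidden strata, each obeying one scenario, must have the same estimand whenever they produce the same data.

**Theorem 2.** *Assume B1 and B2.*

*(a) If C fails, then $R_n\ge\omega(0)/2$ for every $n$, and $R_n\to\omega(0)/2$.*

*(b) If C holds, there is a rational $\kappa\in(0,1]$ such that $\omega(\varepsilon)\asymp\varepsilon^\kappa$ as $\varepsilon\to0$, and $R_n\asymp n^{-\kappa/2}$.*

*(c) If $\Theta$, $\varphi$, and the $b_j$ are specified with rational coefficients, an algorithm decides C and computes $\kappa$.*

**Corollary 1.** *Assume B1 and B2.*

*(a) Scenarios can be combined if and only if every two of them can. The rate is then that of the worst pair.*

*(b) If $\Theta$ is convex and $\varphi$ is Lipschitz, any sufficient scenarios can be combined at rate $n^{-1/2}$.*

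*(c) Suppose C holds, and the convex hulls of two slices share a point in the relative interior of both. Then there is a doubly robust estimating function: a vector $U$ with $U^\top\theta=\varphi(\theta)$ on both slices.*

By part (b), multiple robustness for Lipschitz $\varphi$ is automatic when the assumptions restrict the conditional law only by convex constraints, such as positivity bounds. The restriction $g_0=g_1$ is not convex, and the conclusion fails under it.

**The partially nested design:** Give each of $g,p,q,\pi,\rho$ a working model satisfying B2. A scenario is now a nonempty subset of these five functions, namely those whose models are assumed correct.

**Theorem 3.** *Consider estimation of $\psi(a)$ under any family of these scenarios.*

*(a) In the pooled model, the family can be combined if and only if it contains none of $\{p\}$, $\{q\}$, $\{\pi\}$.*

*(b) In the common-regression model, every scenario is sufficient. The family can be combined if and only if it contains at most one of $\{p\}$, $\{q\}$, $\{\pi\}$, $\{\rho\}$.*

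*Whenever the family can be combined, the rate $n^{-1/2}$ is attained.*

Under A4 alone, then, the robustness obtained in [1] cannot be enlarged with these working models: either $g$ is modeled correctly or the correct models determine $\rho$. Under the more basic conditions, the analyst may rely on $p$ alone or on $q$ alone, but must choose between them.

**More than two parts:** Suppose the trial has $L$ parts, such as centers, with conditional probabilities $f_1,\dots,f_L$. Only part 1 is nested, so $q=u+f_1$. Assume a common outcome regression, and positivity as above with $c_0<1/(L+1)$. Give each weight $q/f_l$ a working model satisfying B2. Let a scenario be a nonempty set of parts whose weights are modeled correctly.

**Corollary 2.** *These scenarios can be combined if and only if every two of them share a part. The rate $n^{-1/2}$ is then attained.*

## ESTIMATION AND INFERENCE

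**A general estimator:** Assume B1 and B2. For $\Lambda>0$, let $\omega_\Lambda=\sup_{\varepsilon\ge0}\{\omega(\varepsilon)-\Lambda\varepsilon\}$. In the Appendix we show that, for any two nonempty slices, some vector $\xi$ with $|\xi|\le1$ satisfies
$$t-t'\le\omega_\Lambda+\Lambda\,\xi^\top(\theta-\theta')\quad\text{for all }(\theta,t)\in K_j(\beta),\ (\theta',t')\in K_{j'}(\beta').\tag{1}$$
Let $\xi_{\Lambda,j,j'}(\beta,\beta')$ be the shortest such vector, or zero if a slice is empty. Let $\Xi$ consist of the functions $x\mapsto\xi_{\Lambda,j,j'}\{h(x),h'(x)\}$, over all $\Lambda$, $j$, $j'$, $h\in\mathcal H_j$, and $h'\in\mathcal H_{j'}$.

A *candidate* consists of a scenario $j$, a function $h\in\mathcal H_j$, and points $(\theta_i,t_i)\in K_j\{h(X_i)\}$ for $i=1,\dots,n$. Its value and imbalance are
$$\bar t=\frac1n\sum_it_i,\qquad \Delta=\sup_{\xi\in\Xi}\Big|\frac1n\sum_i\xi(X_i)^\top(Z_i-\theta_i)\Big|.$$
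Let $\widehat\mu$ be the value of a candidate whose imbalance is within $1/n$ of the infimum. This estimator attains the rate in Theorem 2(b).

**Confidence intervals:** Let $C_0$ be the constant in (5) below, which does not depend on $Q$ or $n$. Retain the candidates with
$$\Delta\le\{C_0+2\sqrt{\log(2/\alpha)}\}/\sqrt n.$$
Take the smallest interval containing their values, and extend each end by $\sqrt{\log(4/\alpha)/(2n)}$. The result has coverage at least $1-\alpha$ for every $n$ and every $Q\in\mathcal M$. Under C its length is $O(n^{-\kappa/2})$.

**The variance cost of robustness:** To include $\psi(a)$, consider $\psi=\mu/\mathrm E[\ell^\top Z]$, where $\ell$ is fixed and $\ell^\top\theta>0$ on $\Theta$. Let $\mathcal U(\theta)$ be the set of vectors $U$ such that $U^\top\theta'=\varphi(\theta')$ on all $J$ slices through $\theta$.

**Theorem 4.** *Assume B1. Let $Q_0$ satisfy all $J$ scenarios. With $\theta_0=\theta_{Q_0}(X)$, suppose that $(\theta_0,\varphi(\theta_0))$ is almost surely in the relative interior of each $K_j\{b_j(\theta_0)\}$.*

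*Suppose $\sqrt n\{\widehat\psi-\psi(Q)\}/\widehat\sigma$ converges in distribution to $N(0,1)$, uniformly over the $Q\in\mathcal M$ whose covariate density is between half and twice that of $Q_0$. Suppose also that $\widehat\sigma\to\sigma\in(0,\infty)$ in probability under $Q_0$. Then $\mathcal U(\theta_0)$ is almost surely nonempty, and under $Q_0$,*
$$\sigma^2\ge\frac{\mathrm E\big[\min_{U\in\mathcal U(\theta_0)}\mathrm E[\{(U-\psi\ell)^\top Z\}^2\,|X]\big]}{(\mathrm E[\ell^\top Z])^2}.\tag{2}$$

**Augmented weighting in the partially nested design:** Each design function $s$ determines weights $k_0$ and $k_1$ for the two parts of the trial:

| $s$ | $k_0$ | $k_1$ |
|---|---|---|
| $p$ | $1/p$ | $(1-p)/p$ |
| $q$ | $0$ | $q/(1-q)$ |
| $\pi$ | $1/\pi$ | $0$ |
| $\rho$ | $\rho$ | $\rho$ |

In every row, $k_0v+k_1w=q$. Define
$$\widehat\psi_s(a)=\frac{\sum_i\big[I(P_i=0)\,\widehat g(X_i)+e^{-1}I(S_i=1,A_i=a)\,\widehat k_{P_i}(X_i)\{Y_i-\widehat g(X_i)\}\big]}{\sum_iI(P_i=0)}.$$
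The last row gives the augmented estimator of [1]. With correct models, its asymptotic variance is
$$V_{\rm aug}=\mathrm E\big[q\{g-\psi(a)\}^2+g(1-g)q^2/(ep)\big]/(\mathrm E[q])^2 .$$

**Corollary 3.** *In the common-regression model, take the scenarios $\{g\}$ and $\{s\}$, where $s$ is $p$, $q$, or $\pi$. Let both working models be correct at $Q_0$, and let the positivity inequalities be strict. Then the bound (2) equals*
$$V_s=V_{\rm aug}+\frac{\mathrm E\big[g(1-g)(vw/p)(k_0-k_1)^2\big]}{e\,(\mathrm E[q])^2}>V_{\rm aug}.\tag{3}$$
*Suppose further that both models are logistic regressions, fitted by maximum likelihood, with bounded regressors that are linearly independent under $Q_0$. Then $\widehat\psi_s(a)$ with its sandwich standard error satisfies the assumptions of Theorem 4 and attains $V_s$.*

The usual semiparametric bound for this problem is at most $V_{\rm aug}$, because the augmented estimating function of [1] is a gradient even in the larger pooled model. The usual bound therefore misses the cost in (3).

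## NUMERICAL EXAMPLE

The following calculation is exact. Each of two populations has two equally common types of individual, and both populations satisfy the common-regression model.

| Population | Type | $u$ | $v$ | $w$ | $g$ |
|---|---|---|---|---|---|
| I | 1 | 0.4 | 0.4 | 0.2 | 0.8 |
| I | 2 | 0.4 | 0.2 | 0.4 | 0.2 |
| II | 1 | 0.2 | 0.5 | 0.3 | 0.7 |
| II | 2 | 0.6 | 0.1 | 0.3 | 0.1 |

An intercept-only model for $p$ is correct in population I, and one for $q$ is correct in population II. Averaged over types, both have $(u,v,w)=(0.4,0.3,0.3)$, close to the proportions in NEST. Both have observed risks 0.6 and 0.4 in the two parts of the trial. Yet $\psi(a)$ is $19/35$ in population I and $14/35$ in population II.

Now assign types at random to $M$ equally likely covariate patterns, so that type is an unknown function of $X$. The two distributions of the sample then differ in total variation by at most $n^2/M$. Letting $M$ grow shows that, at every sample size, every estimator has worst-case mean absolute error at least $1/14$, or about 7 percentage points.

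## DISCUSSION

Whether working models can be combined reduces to a question of identification in populations with hidden strata. Under B1 and B2, a finite-dimensional calculation gives both the answer and the minimax rate.

For partially nested trials, the results separate two decisions. An analyst who accepts a common outcome regression can avoid modeling a ratio, for example by using $\widehat\psi_p(a)$, and (3) gives the exact cost. But the analyst cannot hedge between the participation model and the model for the nested part.

The results have limits. The lower bounds use the fact that unmodeled functions are unrestricted, and known smoothness bounds can change the answer. Outside B1 and B2 we bound the rate without determining it exactly. We show that (2) is attained only in the setting of Corollary 3. The general estimator requires global optimization, and we have not studied its computation.

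## APPENDIX

### A. Proof of Theorem 1

**Lemma 1.** *Let $(Q,m)$ be a mixed pair, $n\ge1$, and $\eta\in(0,1]$. There is a random law $\widetilde Q\in\mathcal M$, with the same covariate law as $Q$, such that*
$$\mathrm{TV}(\mathrm E\widetilde Q^n,Q^n)\le\eta,\qquad \mathrm E|\mu(\widetilde Q)-m|\le\eta,\qquad \mathrm E\big|\mathrm E_{\widetilde Q}f-\mathrm E_Qf\big|\le\eta$$
*for every measurable $f$ with values in $[0,1]$.*

*Proof.* Write $Q=\sum\lambda_iQ_i$ with $Q_i\in\mathcal M_{j,h}$. Let $F$ and $F_i$ be the covariate laws, and put $a_i=\lambda_i\,dF_i/dF$. Then
$$\theta_Q=\sum_ia_i\theta_{Q_i},\qquad m=\int\sum_ia_i\,\varphi(\theta_{Q_i})\,dF .$$
Partition $\mathbb R^d$ into finitely many Borel sets of $F$-probability at most $\eta^2/n^2$. Attach an independent uniform variable on $(0,1]$ to each set. Put $I(x)=i$ when the variable attached to the set containing $x$ lies in $(\sum_{l<i}a_l(x),\sum_{l\le i}a_l(x)]$.

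Let $\widetilde Q$ have covariate law $F$ and conditional law $\theta_{Q_{I(x)}}(x)$. Index $i$ is used only where $a_i>0$, and there $F_i$-null sets are $F$-null. Hence $\widetilde Q\in\mathcal M_{j,h}$.

With probability at least $1-\eta^2$, the $n$ covariates fall in distinct sets. Their indices are then independent, so the conditional law of the $Z$'s is the same as under $Q^n$. This proves the first bound.

Next, $\mu(\widetilde Q)$ has mean $m$ and is a sum of independent terms, one for each set. Each term is bounded by the probability of its set, so the variance is at most $\eta^2$. The same argument applies to $\mathrm E_{\widetilde Q}f$. ∎

**Lower bound:** We may assume that $\widehat\mu\in[0,1]$. Letting $\eta\to0$ in Lemma 1 shows that, for every mixed pair, $\mathrm E_Q|\widehat\mu-m|$ is at most the maximal risk of $\widehat\mu$ over $\mathcal M$. For two mixed pairs,
$$\mathrm E_Q|\widehat\mu-m|+\mathrm E_{Q'}|\widehat\mu-m'|\ge|m-m'|\{1-\mathrm{TV}(Q^n,Q'^n)\}.$$
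Both lower bounds follow from $\mathrm{TV}(Q^n,Q'^n)\le\sqrt{2n}\,H(Q,Q')$.

**Upper bound:** We use the following theorem [12, Section 16.4; 13]. If two dominated convex sets of laws are at Hellinger distance at least $\delta$, some test based on $n$ observations has both maximal error probabilities at most $\exp(-n\delta^2)$.

Choose $N(\varepsilon)$ covering sets $\mathcal M_{j,h}$, and divide $[0,1]$ into at most $2/\varepsilon$ intervals of length at most $\varepsilon$. For each covering set and interval, collect the laws $Q$ for which some mixed pair $(Q,m)$ from that set has $m$ in that interval. Discard empty collections. Each collection is convex. So is its $\varepsilon$-neighborhood among dominated laws, because $H^2$ is jointly convex.

For every two collections at distance greater than $4\varepsilon$, test their neighborhoods against each other. Choose a collection that loses no test, and report the midpoint of its interval. If there is none, report $0$.

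The true law $Q$ is within $\varepsilon$ of some $Q'$ in a covering set. Let $\mathcal C$ be the collection corresponding to $(Q',\mu(Q'))$. Except with probability $2N(\varepsilon)\varepsilon^{-1}\exp(-4n\varepsilon^2)$, $\mathcal C$ wins all its tests. The chosen collection is then at distance at most $4\varepsilon$ from $\mathcal C$, so the two intervals contain points at most $\Omega(5\varepsilon)$ apart. Since $|\mu(Q)-\mu(Q')|\le\Omega(\varepsilon)$, the error is at most $2\Omega(5\varepsilon)+2\varepsilon$. ∎

### B. Proof of Theorem 2 and the confidence interval

We use three groups of standard facts.

1. Sets given by first-order formulas over the ordered real field are semialgebraic, and sentences with rational coefficients are decidable. A positive semialgebraic function on $(0,\varepsilon_0)$ is asymptotic at zero to a constant times a rational power. Any two points of a connected semialgebraic set are joined within it by a path of finite length [17].
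2. In the real field with exponentiation, definable sets are Borel, definable families of sets have finite VC dimension, and definable families of nonempty sets admit definable selections [18, 19].
3. For a uniformly bounded VC-subgraph class, the expected supremum of the difference between sample and population means is $O(n^{-1/2})$, uniformly over laws. This remains true after multiplication by any fixed function bounded by one [20, Sections 2.6 and 2.14].

**The modulus:** By Carathéodory's theorem, every point of $K$ is a convex combination of $r+1$ points $(\theta,\varphi(\theta))$ with a common value of one $b_j$. Thus $K$ is compact and semialgebraic, and $\omega$ is semialgebraic. Compactness gives $\omega(0+)=\omega(0)$, and hence $\omega_\Lambda\downarrow\omega(0)$ as $\Lambda\to\infty$.

Subdividing a path in $\Theta$ between points with different values of $\varphi$ shows that $\omega(\varepsilon)\ge c\varepsilon$ for small $\varepsilon$. Under C, fact 1 therefore gives $\omega(\varepsilon)\asymp\varepsilon^\kappa$ with rational $\kappa\in(0,1]$.

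Condition C is a first-order sentence. So is the statement $\omega(\varepsilon)\asymp\varepsilon^\kappa$ for each rational $\kappa$. Deciding C and then testing the rationals in turn proves (c).

**Lower bounds:** Let $(\theta,t)\in K$, and let $X$ be uniform on the unit cube. Because the working models contain the constants, the law with constant conditional distribution $\theta$ forms a mixed pair with $t$. The coordinates of points in $\operatorname{conv}\Theta$ are bounded away from zero, so two such laws satisfy $H\le C_1|\theta-\theta'|$. Hence $\Omega(\varepsilon)\ge\omega(\varepsilon/C_1)$. Theorem 1 now gives the lower bounds in (a) and (b).

**Proof of (1):** The function $t-t'-\Lambda\xi^\top(\theta-\theta')$ is affine in $\xi$ and affine on the compact convex set $K_j(\beta)\times K_{j'}(\beta')$. By the minimax theorem,
$$\min_{|\xi|\le1}\max\{t-t'-\Lambda\xi^\top(\theta-\theta')\}=\max\{t-t'-\Lambda|\theta-\theta'|\}\le\omega_\Lambda.$$
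The valid vectors form a closed convex set. The shortest one is therefore unique, and it is semialgebraic in $(\Lambda,\beta,\beta')$.

**Upper bounds:** Apply (1) to two candidates at each $X_i$ and average. Then exchange the candidates. This gives, for every $\Lambda$,
$$|\bar t-\bar t'|\le\omega_\Lambda+\Lambda(\Delta+\Delta').\tag{4}$$
Under $Q\in\mathcal M$, the points $\theta_i=\theta_Q(X_i)$ and $t_i=\varphi(\theta_i)$ almost surely form a candidate. Call its value $\bar t_0$ and its imbalance $\Delta_0$.

By fact 2, each coordinate of $\Xi$ is a VC-subgraph class, and our estimator can be chosen measurably. Since $\mathrm E[Z-\theta_Q(X)|X]=0$, fact 3 gives
$$\mathrm E\Delta_0\le C_0/\sqrt n,\tag{5}$$
with $C_0$ independent of $Q$ and $n$. Our estimator has imbalance at most $\Delta_0+1/n$, and $\mathrm E|\bar t_0-\mu|\le n^{-1/2}$. By (4),
$$\mathrm E|\widehat\mu-\mu|\le\omega_\Lambda+\Lambda(2C_0+1)n^{-1/2}+n^{-1/2}.$$
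Under C, there is $C_2$ with $\omega(\varepsilon)\le C_2\varepsilon^\kappa$ for all $\varepsilon$. Take $\Lambda=C_2n^{(1-\kappa)/2}$. Then $\omega(\varepsilon)\le\Lambda\varepsilon$ for $\varepsilon\ge n^{-1/2}$, so $\omega_\Lambda\le C_2n^{-\kappa/2}$. This proves (b).

**The interval:** Changing one observation changes $\Delta_0$ by at most $2\sqrt2/n$. By (5) and the bounded differences inequality, the true candidate is retained with probability at least $1-\alpha/2$. Hoeffding's inequality for $\bar t_0$ then gives the stated coverage, and (4) gives the length.

With $\alpha=1/n$, (4) bounds the length by $\omega(0)+o(1)$ whether or not C holds. Use the midpoint as an estimator, or $0$ if no candidate is retained. Its risk is at most $\omega(0)/2+o(1)$, which completes (a). ∎

### C. Proof of Corollary 1

(a) The definition of $\omega$ involves only two points of $K$. It is therefore the maximum of the moduli for pairs of scenarios.

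(b) Let $(\theta,t)\in K_j(\beta)$. Convexity gives $\theta\in\Theta$, so $(\theta,\varphi(\theta))\in K_j\{b_j(\theta)\}$. Condition C for scenario $j$ alone forces $t=\varphi(\theta)$. Thus $K$ lies in the graph of a Lipschitz function, and $\kappa=1$.

(c) Under C, each $K_j(\beta)$ is the graph of an affine function. Small moves from the shared point, in directions common to the two hulls, stay in both. The two linear parts therefore agree on these directions, and so have a common linear extension. Adding a constant to all its coordinates gives $U$. ∎

### D. Proofs of Theorem 3 and Corollary 2

Since $\mathrm E[q]\ge2c_0$ is estimable at rate $n^{-1/2}$, it suffices to treat $\mu=\mathrm E[qg]$. Put $y_0=vg_0$ and $y_1=wg_1$. The vector $\theta$ is a one-to-one linear function of $(u,v,w,y_0,y_1)$, and B1 holds in both models.

The level sets of each design function are line segments in the triangle of values of $(u,v,w)$. Any two design functions determine $(u,v,w)$.

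**Pooled model:** Here $\Theta$ is a polytope, all slices are convex, and $\varphi=qg=\rho(y_0+y_1)$. If a scenario contains $g$ or determines $\rho$, then $\varphi$ is affine on its slices, so the scenario is sufficient.

The remaining scenarios are $\{p\}$, $\{q\}$, and $\{\pi\}$. On their interior slices, $\rho$ varies and $(y_0,y_1)$ varies freely, so $\varphi$ is not affine and C fails. Corollary 1(b) completes part (a).

**Common-regression model, sufficiency:** Suppose a scenario contains $g$ or at least two design functions. Its slices are convex and $\varphi=qg$ is affine on them. Its sets $K_j(\beta)$ therefore lie in the graph of $\varphi$ over $\Theta$.

For a single design function $s$, define $\varphi_s=k_0y_0+k_1y_1$ on $\operatorname{conv}\Theta$. This function is Lipschitz. It equals $\varphi$ on $\Theta$, because $k_0v+k_1w=q$. It is affine on the hull of each slice of $\{s\}$, because $k_0$ and $k_1$ are constant there. If the family contains no single-design-function scenario other than $\{s\}$, then $K$ lies in the graph of $\varphi_s$. Theorem 2 gives the rate $n^{-1/2}$.

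**Common-regression model, necessity:** Fix interior values $f=(u,v,w)$ and $g_*$. Let $\delta=(\delta_u,\delta_v,\delta_w)$ be a small nonzero step along the level segment of $s$. Each design function is strictly monotone in $u$ when $v/w$ is held fixed. Hence $(\delta_v,\delta_w)$ is not proportional to $(v,w)$.

Mix equally the two points with design probabilities $f\pm\delta$ and risks $g\pm\eta$. The mixture has design probabilities $f$ and
$$(y_0,y_1)=g\,(v,w)+\eta\,(\delta_v,\delta_w).\tag{6}$$
As $(g,\eta)$ varies near $(g_*,0)$, these points fill a neighborhood of $g_*(v,w)$. The hulls for two different design functions $s$ and $s'$ therefore share a point with $y_0/v\ne y_1/w$. At that point,
$$\varphi_s-\varphi_{s'}=(k_0-k_0')\,v\,(y_0/v-y_1/w).$$
The four values of $k_0$ satisfy $0<\rho<1/p<1/\pi$, where the last inequality follows from $pq=v+uw>v$. The difference is thus nonzero, and C fails. ∎

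**Corollary 2:** Let $y_l$ be $f_l$ times the risk in part $l$. If two scenarios share part $l$, their sets $K_j(\beta)$ lie in the graph of the Lipschitz function $qy_l/f_l$. Corollary 1(a) gives sufficiency.

For necessity, fix an interior design. Consider two types with unnormalized probabilities $f_l(1\pm\varepsilon_l)$ and risks $g\pm\eta$, with $u$ adjusted to keep $q$ fixed. Normalize the types, and mix them in proportion to their original total masses. The mixture has design probabilities $f_l$, with $y_l=f_l(g+\varepsilon_l\eta)$ and $t=qg$. It obeys any scenario on which $\varepsilon_l=0$.

Let two scenarios $E$ and $E'$ be disjoint, and let $\varepsilon,\eta>0$ be small. For $E$, use central risk $g$, with $\varepsilon_l=0$ on $E$ and $\varepsilon_l=\varepsilon$ elsewhere. For $E'$, use central risk $g+\varepsilon\eta$, with $\varepsilon_l=-\varepsilon$ on $E$ and $\varepsilon_l=0$ elsewhere. The two mixtures have the same $\theta$ and different $t$, so C fails. ∎

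### E. Proofs of Theorem 4 and Corollary 3

**Local paths:** Replacing $\varphi(\theta)$ by $\varphi(\theta)-\psi(Q_0)\ell^\top\theta$, we may assume $\psi(Q_0)=0$. The new $\varphi$ is bounded, so Lemma 1 applies after rescaling. Write $\varphi_0=\varphi(\theta_0)$ and $c=\mathrm E_{Q_0}[\ell^\top Z]$.

Fix $M\ge1$. Choose measurable functions $(\delta_j,\tau_j)$ of $X$ such that
$$(\theta_0,\varphi_0)\pm(\delta_j,\tau_j)/M\in K_j\{b_j(\theta_0)\},\qquad j=1,\dots,J.\tag{7}$$
For $\zeta\in\mathbb R$ and large $n$, path $j$ keeps the covariate law of $Q_0$. It has conditional law $\theta_0+\zeta\delta_j/\sqrt n$ and value $m=\zeta\mathrm E[\tau_j]/\sqrt n$. Carathéodory's theorem and definable selection express it as a mixed pair. Its score is $s_j=\delta_j^\top Z/\theta_0^\top Z$, and its derivative for $\psi$ is $d_j=\mathrm E[\tau_j]/c$.

Path 0 instead multiplies the covariate density by $1+\zeta\varphi_0/\sqrt n$. It has score $s_0=\varphi_0$ and derivative $d_0=\mathrm E[\varphi_0^2]/c$.

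All scores are bounded, so the paths are locally asymptotically normal and contiguous to $Q_0$. In particular, $\widehat\sigma\to\sigma$ along them. Apply Lemma 1 with $\eta=1/n$, together with the assumed uniform normality. It follows that $\sqrt n\,\widehat\psi$ converges to $N(\zeta d_j,\sigma^2)$ along path $j$.

**Information inequality:** Under $Q_0$, pass to a subsequence on which $\sqrt n\,\widehat\psi$ and the normalized score sums converge jointly to $(T,G_0,\dots,G_J)$. Le Cam's third lemma [12] says that the limit law along a contiguous path is the null limit law tilted by the limiting likelihood ratio. Thus
$$\mathrm E\big[T\exp(\zeta G_j-\zeta^2\mathrm E[s_j^2]/2)\big]=\zeta d_j .$$
Both $T$ and $G_j$ have normal marginals, so we may differentiate at zero to obtain $\mathrm E[TG_j]=d_j$.

Put $\delta=\sum_{j\ge1}\delta_j$ and $\tau=\sum_{j\ge1}\tau_j$. Expanding $\mathrm E[(cT-\sum_{j\ge0}G_j)^2]\ge0$ gives
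$$c^2\sigma^2\ge\mathrm E[\varphi_0^2]+\mathrm E\Big[2\tau-\sum_{z=1}^r\delta_z^2/\theta_{0z}\Big].\tag{8}$$
Maximize the last integrand subject to (7), using a definable selection, and let $M\to\infty$. The maxima are nonnegative and increasing. By the relative interior assumption, they tend to the supremum over the linear space
$$D=\sum_j\operatorname{span}\big[K_j\{b_j(\theta_0)\}-(\theta_0,\varphi_0)\big].$$

If $D$ contains $(0,\tau)$ with $\tau\ne0$, this supremum is infinite. By (8) and monotone convergence, that event has probability zero. Otherwise $\tau$ is a linear function of $\delta$ on $D$, and the supremum is the square of its norm, dual to $(\sum_z\delta_z^2/\theta_{0z})^{1/2}$.

This equals the least squared norm of a linear extension $\delta\mapsto U^\top\delta$ to all vectors with sum zero. The squared norm of such an extension is $\operatorname{Var}(U^\top Z|X)$. After adding a constant so that $U^\top\theta_0=\varphi_0$, the extensions are exactly the elements of $\mathcal U(\theta_0)$. Substituting in (8) proves (2). ∎

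**The bound in Corollary 3:** Let $\ell^\top Z=I(P=0)$. By (6), the hull of the slice of $\{s\}$ is three-dimensional and contains $\theta_0$ in its relative interior. The slice of $\{g\}$ is a triangle, also with $\theta_0$ in its relative interior. Together they span the four-dimensional affine hull of $\Theta$.

Define $U$ by
$$U^\top Z=I(P=0)g+e^{-1}I(S=1,A=a)\,k_P\,(Y-g).$$
At any other point of $\Theta$, marked by primes,
$$U^\top\theta'-q'g'=(k_0v'+k_1w'-q')(g'-g).\tag{9}$$
The right side vanishes on both slices, so $U\in\mathcal U(\theta_0)$.

Any other element differs from $U$ by a vector orthogonal to $\Theta$. Such vectors correspond to linear combinations of $I(S=1,P=l)\{I(A=a)-e\}$ for $l=0,1$. Given $X$, these variables are orthogonal to $(U-\psi\ell)^\top Z$, so $U$ attains the minimum in (2). Equation (3) follows from
$$vk_0^2+wk_1^2=q^2/p+(vw/p)(k_0-k_1)^2 .$$

**Attainment:** Consider the laws allowed in Theorem 4. By positivity and linear independence, each expected negative logistic log-likelihood is at least $c_1|\gamma|$ for a common $c_1>0$. It is at most $\log2$ at $\gamma=0$. The minimizers are therefore uniformly bounded, and the Hessians are uniformly positive definite on bounded sets.

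The estimating functions and their first two derivatives are uniformly bounded on those sets. Taylor expansion then gives a uniform asymptotically linear expansion of $\widehat\psi_s(a)$ with a bounded influence function, and uniform consistency of the sandwich variance. By (9), the expansion is centered at $\psi(a)$ when either model is correct.

Among participants with $A=a$, the coefficient of $Y$ in the influence function differs between the two parts by $(k_0-k_1)/(e\,\mathrm E[q])$, evaluated at the limiting fit. This difference is bounded away from zero, and hence so is the variance. The Berry–Esseen theorem gives uniform normality.

At $Q_0$, (9) shows that the expected estimating function has zero derivative in both sets of coefficients. The influence function there is $(U-\psi\ell)^\top Z/\mathrm E[q]$, whose variance is $V_s$. ∎
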